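# A Staircase in the Price of Distributional Robustness: Evaluating a Policy at One State with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a discounted Markov decision process with effective horizon $H$, the value of a policy at one state can be estimated to accuracy $\varepsilon$ from $\widetilde O(H^3/\varepsilon^2)$ simulator calls, however many states there are. The guarantees of Shi et al. for robust MDPs spend at least that many calls at each of the $S$ states. We determine how far they can be improved when only one value is wanted and the uncertainty set is a $\chi^2$ ball of radius $\sigma$.

When $\sigma$ and $\varepsilon$ scale polynomially with $H$, robustness costs only logarithmic factors for $\sigma\le H^{-2}$. For $H^{-2}\ll\sigma\ll H^{-1}$, the minimax number of adaptive calls over all finite state spaces is

$$
\widetilde\Theta\Big(\frac{H^3}{\varepsilon^2}\,(\sigma H^2)^{k}\Big),\qquad k=\Big\lfloor \frac{2\log(H/\varepsilon)}{\log(1/(\sigma H))}\Big\rfloor ,
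$$

away from the points where $k$ jumps. The complexity is therefore a staircase with infinitely many jumps of polynomial height. For large radii, a single value requires $\Omega(S\sigma H^4/\varepsilon^2)$ calls. The main lower bound chains together moment-matching problems, each of which affects the value only through the adversary.

**Keywords:** distributionally robust RL, policy evaluation, minimax lower bounds, moment matching, multilevel Monte Carlo

## 1 Introduction

Simulation makes policy evaluation feasible in systems too large to enumerate. One runs the policy from the state of interest and averages the returns, at a cost that does not depend on the number of states.

A simulator is seldom exact. Robust Markov decision processes (RMDPs) account for this by letting an adversary replace each transition law with a nearby one (Iyengar, 2005; Nilim and El Ghaoui, 2005). The adversary's choice depends on the values of the successor states, which depend on its later choices, so averaging nominal returns no longer suffices. *How many simulator calls does one robust value cost?*

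### 1.1 Prior art and open questions

Let $S$ and $A$ count the states and actions, let $\gamma$ be the discount factor, and put $H=1/(1-\gamma)$. For $\chi^2$ balls of radius $\sigma$, Shi et al. (2023) proved that the sample complexity of learning an $\varepsilon$-optimal policy lies between

$$
\frac{SAH^3}{\varepsilon^2}(1+\sigma H)\qquad\text{and}\qquad \frac{SAH^3}{\varepsilon^2}\big(1+H\max\{\sqrt\sigma,\sigma\}\big),
$$

up to logarithms. These bounds improved on Yang et al. (2022) and Panaganti and Kalathil (2022), and are the ones presented by Chen et al. (2026). With $A=1$, the proof of the upper bound also covers policy evaluation. They raise two questions.

- *Is the factor $S$ needed?* In the hard instances of Shi et al., only one state carries information. The factor $SA$ arises because every state-action pair must receive the same number of samples. An adaptive algorithm would avoid it on those instances.
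- *At what radius does robustness begin to cost?* The upper bound leaves the standard rate at $\sigma\asymp H^{-2}$, and the lower bound leaves it at $\sigma\asymp H^{-1}$.

| Result type | Reference | $\sigma\le H^{-2}$ | $H^{-2}\ll\sigma\ll H^{-1}$ | $\min\{\sigma,1\}\gtrsim H^{-1}\log S$ |
|---|---|---|---|---|
| Upper bound | Shi et al. | $SH^3$ | $S\sqrt\sigma H^4$ | $S\max\{\sqrt\sigma,\sigma\}H^4$ |
| | **This paper** | $H^3$ | $H^3(\sigma H^2)^k$ | – |
| Lower bound | Instances of Shi et al. | $H^3$ | $H^3$ | $\sigma H^4$ |
| | **This paper** | $H^3$ | $H^3(\sigma H^2)^k$ for large $S$ | $S\sigma H^4$ |

**Table 1.** Adaptive calls for one robust value, multiplied by $\varepsilon^2$. Logarithms are omitted, $\sigma$ and $\varepsilon$ are powers of $H$, and $k$ is as in the abstract.

### 1.2 Main contributions

We answer both questions for evaluation at one state. Both radii turn out to be thresholds.

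- **The minimax rate is a staircase.** In the window $H^{-2}\ll\sigma\ll H^{-1}$, the complexity is multiplied by $\sigma H^2$ each time $\varepsilon/H$ falls below another power of $\sqrt{\sigma H}$. The lower bound holds against all adaptive algorithms, and a multilevel estimator matches it.
- **The Monte Carlo exponent fails above $\sigma\approx H^{-2}$.** For $\sigma=H^{-\beta}$ with $\beta>1$ and $H$ large, the optimal exponent of $1/\varepsilon$ is $\max\{2,2/(\beta-1)\}+o(1)$.
- **For large radii, the full factor $S$ is needed.** If $\sigma\ge1$ and $H\ge2\log_2S$, the upper bound of Shi et al. is optimal up to logarithms even for one value and adaptive sampling.

**Technical novelty.** The hard instance passes a hidden bit through $k$ stages. In each stage, the bit selects the law of the step sizes of a symmetric random walk, and the endpoint of the walk biases the next bit. The nominal value is unaffected. The adversary, however, gains in proportion to the mean absolute step size. We choose two laws that differ in this mean but share many moments, and prove that the costs of the stages multiply. The upper bound rests on a self-bounding inequality for the $\chi^2$ dual, which removes any need for a lower bound on variances or transition probabilities.

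**Notation and paper organization.** We write $pf$ for the mean of $f$ under $p$, and $\mathsf{TV}$ for total variation distance. Operations on functions are entrywise. The letters $c,C,H_0$ denote positive universal constants. Sections 2–4 give the model, the algorithm and the results. Section 5 presents the analysis, and Sections 6–7 discuss related work and open problems. The appendices complete the proofs.

## 2 Problem formulation

**Robust value of a policy.** Fix a deterministic policy in a finite $(s,a)$-rectangular RMDP. This leaves a state space $\mathcal S$, a nominal kernel $P$ with rows $P_s$, and a reward $r:\mathcal S\to[0,1]$. For a distribution $p$, define

$$
\mathcal U^\sigma(p)=\Big\{q\ll p:\ \sum_{x:\,p(x)>0}\frac{(q(x)-p(x))^2}{p(x)}\le\sigma\Big\},\qquad \mathcal R_pf=\min_{q\in\mathcal U^\sigma(p)}qf ,
$$

where $q$ ranges over distributions. The robust value $V^\sigma$ is the least discounted return over kernels with rows in $\mathcal U^\sigma(P_s)$. It is the unique solution of

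$$
V^\sigma(s)=r(s)+\gamma\,\mathcal R_{P_s}V^\sigma \tag{1}
$$

(Iyengar, 2005).

**Sampling mechanism.** The algorithm knows $\mathcal S,r,\gamma,\sigma$ and a state $s_0$. In each call it names any state $s$, possibly one it has never seen, and receives an independent draw from $P_s$. Its choices may be randomized and adaptive.

**Goal.** Let $N^\star_S$ be the least number of calls with which one can estimate $V^\sigma(s_0)$ within $\varepsilon$, with probability at least $3/4$, on every instance with at most $S$ states. The state-independent complexity is $N^\star=\sup_SN^\star_S$.

## 3 Algorithm: multilevel Picard iteration

Define the normalized robustness penalty

$$
(Gf)(s)=\frac{P_sf-\mathcal R_{P_s}f}{\sqrt\sigma}=\max\big\{P_s(Yf):\ Y\le\sigma^{-1/2},\ P_sY=0,\ P_sY^2\le1\big\}. \tag{2}
$$

The second expression comes from writing $q=(1-\sqrt\sigma Y)P_s$. Let $K=H^{-1}(I-\gamma P)^{-1}$, the Markov kernel that runs the nominal chain for a geometric time. For $v=V^\sigma/H$, equation (1) reads

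$$
v=Kr-\gamma\sqrt\sigma H\,KGv .
$$

We approximate $v$ by the iterates

$$
v_{-1}=0,\qquad v_{j+1}=Kr-\gamma\sqrt\sigma H\,KGv_j. \tag{3}
$$

To evaluate $G$, we use the one-sided Huber function

$$
\psi_\tau(x)=\max_{y\le\sigma^{-1/2}}\Big(xy-\frac{\tau y^2}2\Big),\qquad \psi_\tau'(x)=\min\{x/\tau,\sigma^{-1/2}\}.
$$

Since $Y=0$ is a Slater point in (2), Lagrange duality gives

$$
(Gf)(s)=\inf_{\mu\in\mathbb R,\,\tau>0}F(\mu,\tau),\qquad F(\mu,\tau)=\frac\tau2+P_s\psi_\tau(f-\mu). \tag{4}
$$

The algorithm estimates $v_k(s_0)$ recursively from (3) and (4). It computes each expectation by multilevel Monte Carlo, using many coarse and few accurate evaluations of the integrand. Appendix A.2 specifies this subroutine.

## 4 Theoretical guarantees: sample complexity analyses

### 4.1 The case of small radii: a staircase

**Theorem 1 (Upper bound).** *Let $H\ge4$, $0<\sigma\le1/(4H)$ and $\bar\sigma=\max\{\sigma,H^{-2}\}$. If $k\ge0$ is an integer and $4H(2\bar\sigma H)^{(k+1)/2}\le\varepsilon\le H$, then*

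$$
N^\star\le \frac{H^3}{\varepsilon^2}\,(\bar\sigma H^2)^k\,(C\log H)^{14(k+1)} .
$$

Our main result is that each factor $\sigma H^2$ is necessary.

**Theorem 2 (Lower bound).** *Let $H\ge H_0$, $0<\sigma\le1/H$ and $\ell=5000\log H$. If $k\ge0$ is an integer and $0<\varepsilon\le\frac H{300}(\sigma H/\ell^3)^{k/2}$, then*

$$
N^\star\ge \underline N:=c\,\frac{H^3}{\varepsilon^2}\Big(\frac{\sigma H^2}{\ell^2}\Big)^k .
$$

*Moreover, $N_S^\star\ge\underline N$ whenever $S\ge2+H^3\underline N^2\log(H/\varepsilon)$.*

**Corollary 1 (Sharp rates).**

*(a) Fix $\alpha>0$ and $\beta>1$, with $2\alpha/(\beta-1)\notin\mathbb N$ if $\beta<2$. For $\sigma=H^{-\beta}$ and $\varepsilon=H^{1-\alpha}$, as $H\to\infty$,*

$$
N^\star=\widetilde\Theta\Big(H^{\,1+2\alpha+(2-\beta)_+\lfloor 2\alpha/(\beta-1)\rfloor}\Big).
$$

*The hidden powers of $\log H$ depend on $\alpha$ and $\beta$.*

*(b) Fix $\beta>1$, a sufficiently large $H$, and $\sigma=H^{-\beta}$. As $\varepsilon\to0$, the lower and upper limits of $\log N^\star/\log(1/\varepsilon)$ are both*

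$$
\max\Big\{2,\frac2{\beta-1}\Big\}+O_\beta\Big(\frac{\log\log H}{\log H}\Big).
$$

*(c) For $\sigma=1/(4H)$, $H\ge H_0$ and $\varepsilon\le cH$, one has $N^\star=(H/\varepsilon)^{\Theta(\log H)}$. At this radius, no bound $N_S^\star\le S^{\vartheta}\operatorname{poly}(H,1/\varepsilon)$ holds with a fixed $\vartheta<1/2$.*

**The jumps are abrupt.** Fix $k\ge1$. As $\varepsilon$ decreases by a polylogarithmic factor through $H(\sigma H)^{k/2}$, the complexity grows by $\sigma H^2$, up to logarithms. For example, $\sigma=H^{-3/2}$ gives the following rates.

| Accuracy | $H^{3/4}\ll\varepsilon\ll H$ | $H^{1/2}\ll\varepsilon\ll H^{3/4}$ | $H^{1/4}\ll\varepsilon\ll H^{1/2}$ | $1\ll\varepsilon\ll H^{1/4}$ |
|---|---|---|---|---|
| $N^\star$ | $H^3/\varepsilon^2$ | $H^{3.5}/\varepsilon^2$ | $H^4/\varepsilon^2$ | $H^{4.5}/\varepsilon^2$ |

### 4.2 The case of large radii: one value can cost as much as all values

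**Theorem 3 (Lower bound).** *If $S\ge4$, $\min\{\sigma,1\}H\ge2\log_2S$ and $0<\varepsilon\le H/96$, then*

$$
N_S^\star\ge c\,\frac{S\sigma H^4}{\varepsilon^2}.
$$

For $\sigma\ge1$, this matches the upper bound of Shi et al. up to logarithms.

**Remark 1 (Policy learning).** Each of our lower bounds uses two families of instances whose values differ by $\Delta\ge12\varepsilon$. Add a decision state with two actions. One leads to $s_0$, and the other to a new absorbing state whose value is midway between the two values. A policy that gives the wrong action probability at least $1/2$ loses at least $\gamma\Delta/4>\varepsilon$. Hence the lower bounds also hold for learning an $\varepsilon$-optimal policy when the action matters at only one state.

## 5 Analysis

### 5.1 Proof of the upper bound: Theorem 1

The first lemma explains where the jumps occur.

**Lemma 1.** *For all $j\ge0$, $\|v_j-v\|_\infty\le2(2\sigma H)^{(j+1)/2}$.*

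The second explains their height. Fix $\xi\in(0,1]$. Say that a function $f$, determined by the instance, has *cost* $Q$ if there is a procedure with the following property. For every instance, state $s$ and $\eta\in(0,1]$, it uses at most $Q\eta^{-2-\xi}$ calls and estimates $f(s)$ within $\eta$ with probability at least $3/4$. Taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

**Lemma 2.** *If $\|f\|_\infty\le3$ and $f$ has cost $Q$, then $Kf$ has cost $C\xi^{-7}(H+Q)$ and $Gf$ has cost $C\xi^{-7}(1+Q)$.*

To deduce Theorem 1, take $\xi=1/\log H$ and $\Lambda=H\sqrt{\bar\sigma}\in[1,\sqrt H]$, so that $\Lambda^\xi\le\sqrt e$. Lemma 1 gives $\|v_j\|_\infty\le3$, and then (2) gives $\|Gv_j\|_\infty\le3$. The reward has cost zero, so $v_0=Kr$ has cost $Q_0\le C\xi^{-7}H$.

To estimate $v_{j+1}$ within $\eta$, it suffices to estimate $Kr$ within $\eta/2$ and $KGv_j$ within $\eta/(2\Lambda)$. Thus

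$$
Q_{j+1}\le C\xi^{-14}\Lambda^2(H+Q_j),\qquad\text{and so}\qquad Q_k\le H\Lambda^{2k}(C\log H)^{14(k+1)}.
$$

Estimate $v_k(s_0)$ within $\eta=\varepsilon/(2H)$ and multiply by $H$. By Lemma 1, the total error is at most $\varepsilon$. The hypothesis gives $\eta\ge H^{-(k+1)/2}$, so $\eta^{-\xi}\le e^{(k+1)/2}$. This proves the theorem. ∎

### 5.2 Construction of hard instances for the lower bound: Theorem 2

Take integers $k\ge1$, $n\ge4$, $m\ge2$, $L$, and a real $h>0$, satisfying

$$
256n^2\le L\le\min\Big\{\frac H4,\frac1{2\sigma}\Big\},\qquad h^2L\le\frac1{8n^2},\qquad 2m^3L\Big(\frac{nmh^2}2\Big)^n\le1. \tag{5}
$$

**Two laws for the step size.** Let $X+n\sim\mathrm{Binomial}(2n,1/2)$. Let $\nu_0$ be the law of $X$ given that it is odd, and $\nu_1$ its law given that it is even.

**One stage.** A stage carries a bit $b$ and starts at its *root*, with position $x_0=0$. For $t=1,\dots,L$ it makes two transitions:

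1. Draw an amplitude $a_t\sim\nu_b$.
2. Draw a uniform sign $\omega_t$ and set $x_t=x_{t-1}+\omega_ta_t$.

A last transition draws an *exit bit* $b'\sim\mathrm{Bernoulli}(\Phi(hx_L))$, where $\Phi$ is the standard normal distribution function. The chain then enters the root of the next stage, which carries $b'$.

**The type chain.** Concatenate stages at levels $k,k-1,\dots,1$. The first carries the unknown bit $B$. Level 1 exits into a level-0 root. From a level-0 root with bit $b$, a deterministic path of $L$ transitions leads to an absorbing state $z_b$. The reward is $1$ at $z_1$ and $0$ elsewhere.

We call the states of this chain *types*. A type records the level, the current bit, the time within the level, the position $|x_t|\le nt$, and any amplitude just drawn. The non-absorbing types form layers, indexed by the number of transitions from the start. Let $V_j(b)$ be the robust value of the level-$j$ root with bit $b$.

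**Lemma 3 (Value gap).** *Under (5),*

$$
V_k(1)-V_k(0)\ge\frac{3H}4\Big(\frac{\sqrt\sigma Lh}{33\sqrt n}\Big)^k.
$$

**Hiding the types.** Given a budget $N\ge1$, replace every type other than the start $s_0$ and the absorbing states by $W=32N^2$ copies. A transition draws the next type and then a uniform copy of it. Label the states in each layer by an independent uniform permutation. The reward function does not depend on $B$ or on these permutations.

Every copy has the robust value of its type. Indeed, projecting a distribution onto types cannot increase its $\chi^2$ divergence, while spreading a distribution uniformly over copies preserves it. The values of the types therefore solve (1) for the enlarged chain.

At most $4kL$ layers are enlarged, and each has at most $2(2nL+1)(2n+1)\le L^2/16$ types. The number of states is thus at most $3+8kL^3N^2\le kH^3N^2$.

**Lemma 4 (Indistinguishability).** *Assume (5) and $N\le\frac L8(m/2)^k$. For any algorithm making at most $N$ calls, the laws of its output under $B=0$ and $B=1$, averaged over the labels, are within total variation $1/4$.*

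A test of $B$ then succeeds with probability at most $5/8$ under one of the hypotheses. Consequently, under (5),

$$
\varepsilon\le\frac H{16}\Big(\frac{\sqrt\sigma Lh}{33\sqrt n}\Big)^k,\quad 1\le N\le\frac L8\Big(\frac m2\Big)^k,\quad S\ge kH^3N^2\quad\Longrightarrow\quad N_S^\star>N. \tag{6}
$$

We will take $L\asymp H$, $n\asymp\log H$ and $m\asymp1/(nh^2)$. Up to logarithms, each stage multiplies the gap by $\sqrt\sigma Hh$ and the required number of calls by $h^{-2}$. It therefore multiplies $N\varepsilon^2$ by $\sigma H^2$. Appendix B.4 gives the exact choices.

## 6 Other related works

**State-independent planning.** Sparse sampling (Kearns et al., 2002) has a cost independent of $S$ and exponential in the horizon. Shazman et al. (2025) give a robust version with the same features, and Dam et al. (2026) analyze robust tree search. Belomestny (2026) studies the cost of one optimal value in non-robust MDPs on a cube. Our lower bounds need no maximization over actions.

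**Nested Monte Carlo.** Our estimator builds on multilevel Monte Carlo (Giles, 2008) and multilevel Picard iteration (E et al., 2021; Beck et al., 2020). Syed and Wang (2023) and Sun et al. (2026) obtain nearly $\varepsilon^{-2}$ rates for Lipschitz nested expectations of fixed depth. Hutzenthaler and Nguyen (2025) prove a lower bound for a particular Picard scheme, whereas Theorem 2 covers all algorithms. Lemma 1 is a discrete form of the contraction argument for backward stochastic differential equations (Pardoux and Peng, 1990), proved by the total-variance method of Azar et al. (2013). Uniform median-of-means bounds through VC theory appear in Depersin (2020).

**Lower-bound tools.** Moment matching for absolute values is due to Lepski et al. (1999); see also Cai and Low (2011). The sampler in Appendix B.3, which reads a hidden bit only when two conditional laws disagree, comes from Gavinsky et al. (2019). Hiding structure behind random labels is standard in property testing (Goldreich and Ron, 2002). What is new here is the stage construction, through which the robust Bellman equation composes these testing problems, and the resulting sharp rate.

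## 7 Discussions

For one robust value, the factor $S$ in the bounds of Shi et al. can be removed almost for free when $\sigma\le H^{-2}$. Between $H^{-2}$ and $H^{-1}$, removing it costs the staircase factor $(\sigma H^2)^k$. For large radii it cannot be removed. Our results concern this local problem and do not close the gap in their bounds for learning a policy at all states. Two further questions remain open.

- *The shape of a jump.* Theorems 1 and 2 locate each jump up to a polylogarithmic factor in $\varepsilon$, but do not give the rate inside that interval.
- *Intermediate state spaces.* At $\sigma=1/(4H)$, the best exponent of $S$ compatible with polynomial dependence on $H$ and $1/\varepsilon$ lies between $1/2$ and $1$. We do not know its value.

## References

- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
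- Beck, Jentzen and Kruse (2020). Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989.
- Belomestny (2026). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Chen, Chi, Fan, Li, Wei and Yan (2026). Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903.
- Dam, Panaganti, Driss and Wierman (2026). Online robust reinforcement learning through Monte-Carlo planning. arXiv:2609.18599.
- Depersin (2020). Robust subgaussian estimation with VC-dimension. Preprint.
- Devroye, Györfi and Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- E, Hutzenthaler, Jentzen and Kruse (2021). Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differential Equations and Applications*.
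- Gavinsky, Lee, Santha and Sanyal (2019). A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Goldreich and Ron (2002). Property testing in bounded degree graphs. *Algorithmica*.
- Hutzenthaler and Nguyen (2025). Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton–Jacobi–Bellman equation of a stochastic control problem. arXiv:2506.23969.
- Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Kearns, Mansour and Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Nilim and El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
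- Panaganti and Kalathil (2022). Sample complexity of robust reinforcement learning with a generative model. *AISTATS*.
- Pardoux and Peng (1990). Adapted solution of a backward stochastic differential equation. *Systems & Control Letters*.
- Pollack and Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*.
- Shazman et al. (2025). Online robust planning under model uncertainty: a sample-based approach. arXiv:2509.10162.
- Shi, Li, Wei, Chen, Geist and Chi (2023, revised 2025). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- Sun, Wang and Blanchet (2026). Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
- Syed and Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*.
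- Yang, Zhang and Zhang (2022). Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. *Annals of Statistics*.

## Appendix A. Proof of the lemmas for the upper bound

### A.1 Proof of Lemma 1

Write $\mathrm{Var}_Pf=Pf^2-(Pf)^2$. By (2) and Cauchy–Schwarz,

$$
Gf\ge0,\qquad |Gf-Gf'|\le\sqrt{\mathrm{Var}_P(f-f')}. \tag{7}
$$

Suppose $f=HKg$, and put $A(g)=H\|K|g|\|_\infty\ge\|f\|_\infty$. Since $\gamma Pf=f-g$,

$$
\gamma\mathrm{Var}_Pf\le\gamma Pf^2-(f-g)^2\le2fg-(I-\gamma P)f^2 .
$$

Apply $K$ and use $K(I-\gamma P)f^2=f^2/H\ge0$. Jensen's inequality then gives

$$
\big\|K\sqrt{\mathrm{Var}_Pf}\big\|_\infty\le\sqrt{\frac2{\gamma H}}\;A(g). \tag{8}
$$

We have $v_j-v=HKg_j$, where

$$
g_{-1}=\gamma\sqrt\sigma\,Gv-r/H,\qquad g_{j+1}=\gamma\sqrt\sigma\,(Gv-Gv_j).
$$

Because $Gv\ge0$, we get $A(g_{-1})\le\|Kr-v\|_\infty+\|Kr\|_\infty\le2$. By (7) and (8), $A(g_{j+1})\le\sqrt{2\sigma H}\,A(g_j)$. Induction proves the lemma. ∎

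### A.2 The multilevel subroutine

We use two published facts.

- Any $M\ge1$ polynomials of degree at most two in three variables realize at most $(CM)^3$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; Pollack and Roy, 1993).
- Suppose a class of events cuts out at most $\Pi(J)$ subsets of any $J$ points. For $J$ i.i.d. points, all empirical frequencies are within $1/8$ of their probabilities, except with probability at most $8\Pi(J)e^{-J/2048}$ (Devroye et al., 1996, Theorem 12.5).

**Lemma 5.** *Let $\|f\|_\infty\le3$ and let $f$ have cost $Q$. Suppose $p$ can be sampled with $T$ calls, and let $\eta\in(0,1]$. Using*

$$
C\big(T\eta^{-2}\log^5(2/\eta)+Q\xi^{-7}\eta^{-2-\xi}\big)
$$

*calls, one can construct $\widehat E$ such that, with probability at least $7/8$,*

$$
\big|\widehat E(\psi,\mu)-p\,\psi(f-\mu)\big|\le\eta u,\qquad u:=\|\psi'(f-\mu)\|_{L^2(p)},
$$

*simultaneously for all $\mu\in[-3,3]$ and $\psi\in\{\mathrm{id}\}\cup\{\psi_\tau:\tau>0\}$.*

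**Step 1: telescoping.** Let $\eta_i=2^{-i}$ for $0\le i\le I$, where $\eta/8<\eta_I\le\eta/4$. Put $d_i=I-i+1$, so that $\eta_i/\eta\asymp2^{d_i}$. For $s\sim p$, let $\widehat f_i$ estimate $f(s)$ within $\eta_i$ by a median of $Cd_i$ runs. For the analysis, replace any inaccurate estimate by $f(s)$. Step 3 bounds the probability that a replacement occurs.

Put $x=f(s)-\mu$ and $x_{-1}=0$, and define

$$
x_i=\operatorname{sign}(\widehat f_i-\mu)\,\big(|\widehat f_i-\mu|-\eta_i\big)_+,\qquad D_i=\psi(x_i)-\psi(x_{i-1}).
$$

Each $x_i$ lies between $0$ and $x$, with $|x_i-x|\le2\eta_i$ for $i\ge0$, and $|x|\le6$. Between $0$ and $x$ we have $|\psi'|\le|\psi'(x)|$. Since $\psi(0)=0$, it follows that

$$
\mathbb ED_i^2\le36\eta_i^2u^2,\qquad \Big|\sum_{i=0}^I\mathbb ED_i-p\,\psi(f-\mu)\Big|\le\frac{\eta u}2 . \tag{9}
$$

**Step 2: estimating each level uniformly.** Draw $J_i=\lceil Cd_i\rceil$ independent blocks, each containing $M_i=\lceil(48d_i^2\eta_i/\eta)^2\rceil$ independent samples of $(\widehat f_i,\widehat f_{i-1})$. At level $0$, only $\widehat f_0$ is needed. The same samples serve all $(\psi,\mu)$. By Chebyshev's inequality, a block mean $\overline D_i$ is farther than $\eta u/(4d_i^2)$ from $\mathbb ED_i$ with probability at most $1/4$.

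For a fixed block, $O(M_i)$ lines cut the $(\mu,\tau)$ half-plane into $O(M_i^2)$ faces. On each face, $\tau(\overline D_i-t)$ is a polynomial of degree at most two in $(\mu,\tau,t)$. This holds both for $\psi=\psi_\tau$ and for $\psi=\mathrm{id}$. The events $\{\overline D_i>t\}$ and $\{\overline D_i<t\}$ therefore satisfy $\Pi(J)\le(CJM_i^2)^3$.

Since $\log M_i=O(d_i)$, the second fact applies with failure probability at most $1/(32d_i^2)$. Outside that event, the median of the block means is within $\eta u/(4d_i^2)$ of $\mathbb ED_i$ for all $(\psi,\mu)$. Let $\widehat E$ be the sum of these medians. The error bound follows from (9) and $\sum_id_i^{-2}<2$.

**Step 3: failures and cost.** There are $O(d_i^54^{d_i})$ estimates at accuracy $\eta_i$. With $Cd_i$ runs each, all are accurate except with probability $1/(32d_i^2)$. The total failure probability is thus below $1/8$. These estimates use

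$$
C\sum_id_i^64^{d_i}Q\eta_i^{-2-\xi}\le CQ\eta^{-2-\xi}\sum_{d\ge1}d^62^{-\xi d}\le CQ\xi^{-7}\eta^{-2-\xi}
$$

calls. The number of draws from $p$ is $O(\eta^{-2}\log^5(2/\eta))$. ∎

### A.3 Proof of Lemma 2

**The operator $K$.** Cap the geometric time at $T=\lceil H\log(12/\eta)\rceil$. This changes $(Kf)(s)$ by at most $6\gamma^T\le\eta/2$. Apply Lemma 5 with $\psi=\mathrm{id}$, $\mu=0$ and accuracy $\eta/2$. The claimed cost follows from $\log^6(2/\eta)\le C\xi^{-6}\eta^{-\xi}$.

**The operator $G$.** Write $g=(Gf)(s)$ and $\mathcal D=[-3,3]\times[\eta,\infty)$. Projecting $\mu$ onto $[-3,3]$ does not increase $F$, and $F(\mu,\tau+\eta)\le F(\mu,\tau)+\eta/2$. Hence

$$
g\le\inf_{\mathcal D}F\le g+\eta/2. \tag{10}
$$

Substituting the maximizer for $\psi_{2\tau}(x)$ into the definition of $\psi_\tau(x)$ gives

$$
\psi_\tau(x)-\psi_{2\tau}(x)\ge\frac\tau2\psi_{2\tau}'(x)^2\ge\frac\tau8\psi_\tau'(x)^2.
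$$

With $u=\|\psi'_\tau(f-\mu)\|_{L^2(P_s)}$, we obtain

$$
F(\mu,\tau)-g\ge F(\mu,\tau)-F(\mu,2\tau)\ge\tau(u^2-4)/8 .
$$

Also $F\ge g$ and $u\le(u^2-4)/8+5/2$. Together these give the self-bounding inequality

$$
\eta u\le F(\mu,\tau)-g+5\eta/2\qquad\text{on }\mathcal D.
$$

Apply Lemma 5 with $p=P_s$, and set $\widehat F=\tau/2+\widehat E(\psi_\tau,\mu)$. On its success event, throughout $\mathcal D$,

$$
g-5\eta/2\le\widehat F\le g+2(F-g)+5\eta/2 .
$$

By (10), $\inf_{\mathcal D}\widehat F$ is within $4\eta$ of $g$. Replacing $\eta$ by $\eta/4$ finishes the proof. ∎

## Appendix B. Proof of the lower bound: Theorem 2

### B.1 Facts about the step laws

Let $Df(x)=\frac14\big(2f(x)-f(x+1)-f(x-1)\big)$. The variable $X$ is a sum of $n$ independent steps equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Each parity has probability $1/2$, so

$$
\nu_1f-\nu_0f=2\,\mathbb E[(-1)^Xf(X)]=2D^nf(0). \tag{11}
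$$

In particular, $\nu_0$ and $\nu_1$ have the same moments as $X$ up to order $2n-1$. On the integers, $D|\cdot|=-\frac12\mathbf 1_{\{0\}}$. Therefore

$$
\nu_0|a|-\nu_1|a|=4^{-(n-1)}\binom{2n-2}{n-1}\ge\frac1{2\sqrt n}. \tag{12}
$$

### B.2 Proof of Lemma 3

Let $w_b$ be the least probability of exit bit $1$ that the adversary can achieve in a stage with bit $b$. Put $\Delta_j=V_j(1)-V_j(0)$. If $\Delta_{j-1}\ge0$, then

$$
V_j(b)=\gamma^{2L+1}\big(V_{j-1}(0)+w_b\Delta_{j-1}\big).
$$

By (5), $\gamma^{2L+1}\ge1/3$ and $\Delta_0=\gamma^LH\ge3H/4$. It thus suffices to prove

$$
w_1-w_0\ge\frac{\sqrt\sigma Lh}{11\sqrt n}. \tag{13}
$$

**Step 1: the exit transition.** Let $y=hx_L$ and $p=\Phi(y)$. The adversary reduces $p$ by $\min\{p,\sqrt{\sigma p(1-p)}\}$. This amount lies between $\sqrt\sigma\,(\frac12-|p-\frac12|)$ and $\sqrt\sigma/2$. By Taylor expansion of $\Phi$, the reduced probability equals

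$$
\frac{1-\sqrt\sigma}2+\frac{y+\rho_1(y)+\rho_2(y)}{\sqrt{2\pi}},
$$

where $\rho_1$ is odd, $|\rho_1(y)|\le|y|^3/6$ and $0\le\rho_2(y)\le\sqrt\sigma|y|$. The number $w_b$ is the least expectation of this quantity over the admissible laws $\mathbb Q$ of the first $2L$ transitions.

**Step 2: the linear term.** After an amplitude $a\ne0$, the adversary can give the two successors probabilities $(1\pm\sqrt\sigma)/2$ and no more extreme ones. This lowers the mean position by $\sqrt\sigma|a|$. Backward induction gives

$$
\min_{\mathbb Q}\mathbb E_{\mathbb Q}\,y=-\sqrt\sigma Lh\max_{q\in\mathcal U^\sigma(\nu_b)}q|a| .
$$

Since $\nu_ba^2=n/2$, the maximum lies between $\nu_b|a|$ and $\nu_b|a|+\sqrt{\sigma n/2}$.

**Step 3: the remainders.** Let $Z$ be the density of an admissible $\mathbb Q$ with respect to the nominal law. Conditioning one transition at a time gives

$$
\mathbb EZ^2\le(1+\sigma)^{2L}\le\min\{e,\,1+4\sigma L\}.
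$$

As $n\ge4$, the first six nominal moments of $x_L$ are those of a sum of $2nL$ independent uniform $\pm\frac12$ variables. Hence $\mathbb Ey^2=h^2nL/2$ and $\mathbb Ey^6\le15(h^2nL/2)^3$. Symmetry gives $\mathbb E\rho_1(y)=0$. By Cauchy–Schwarz,

$$
|\mathbb E_{\mathbb Q}\rho_1|\le2\sqrt{\sigma L}\,\frac{\sqrt{15}}6\Big(\frac{h^2nL}2\Big)^{3/2}\le\sqrt\sigma Lh\cdot\frac{h^2Ln^{3/2}}2,
\qquad
0\le\mathbb E_{\mathbb Q}\rho_2\le\sqrt\sigma Lh\sqrt{\frac{en}{2L}} .
$$

**Step 4: summing up.** Combining these bounds with (12),

$$
w_1-w_0\ge\frac{\sqrt\sigma Lh}{\sqrt{2\pi}}\Big(\frac1{2\sqrt n}-h^2Ln^{3/2}-\sqrt{\frac{\sigma n}2}-\sqrt{\frac{en}{2L}}\Big).
$$

By (5), the second term in the bracket is at most $1/(8\sqrt n)$. The last two sum to at most $2\sqrt{n/L}\le1/(8\sqrt n)$. Since $4\sqrt{2\pi}<11$, (13) follows. ∎

### B.3 Proof of Lemma 4

**Step 1: reduction to a tree.** Consider a tree whose root has the starting type. Every non-absorbing node has infinitely many children, with types drawn independently from the type chain. In the *tree model*, a call at a discovered node discovers its next child. The child's type stays hidden unless it is $z_0$ or $z_1$.

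In the finite instance, expose the random labels only as needed. A call at an unseen label first draws a uniform pair (type, copy index) from its layer, redrawing if the pair is already in use. Each call then draws a successor type and a uniform copy index. A pair not yet in use receives a uniform unused label.

Apart from redraws, at most $2N$ indices are drawn. They are distinct except with probability $2N^2/W=1/16$. Until two coincide, the experiment agrees with the tree model, supplemented by extra trees started from uniform types. These extra trees are independent of $B$ and of the main tree, so the algorithm can simulate them itself, along with the labels.

The coupling costs $1/16$ under each hypothesis. It remains to prove that, in the tree model,

$$
\mathsf{TV}(\text{output}\mid B=0,\ \text{output}\mid B=1)\le\frac NL\Big(\frac2m\Big)^k. \tag{14}
$$

**Step 2: a few exits reveal almost nothing.** Consider the subtree of one stage with bit $b$. Its *exits* are the next-level roots below it. Suppose a deterministic adaptive strategy reads the bits of at most $m$ distinct exits. We claim that the laws of its answers under $b=0$ and $b=1$ are within total variation

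$$
\zeta:=mL\,(nmh^2/2)^n. \tag{15}
$$

Condition on all signs, whose law does not depend on $b$. The bit of an exit can be generated as

$$
\mathbf 1\Big\{h\sum_{t=1}^L\omega_ta_t+\Gamma>0\Big\},
$$

where the sum runs along its path and $\Gamma$ is a fresh standard normal variable. Draw the amplitudes in the order in which they are first needed. At most $mL$ are needed. Change their laws from $\nu_0$ to $\nu_1$ one at a time.

In one such change, condition on all the other amplitudes and call the remaining one $a$. The answers can be simulated from $m$ independent $\mathcal N(ha,1)$ variables. Whenever a requested path uses $a$ with sign $\omega$, multiply the next variable by $\omega$, add the known terms, and compare with zero. By data processing and sufficiency of the sample mean, this change costs at most the total variation between the $\nu_0$- and $\nu_1$-mixtures of $\mathcal N(\kappa a,1)$, where $\kappa=h\sqrt m$.

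Let $\varphi$ be the standard normal density. A second difference of step $\kappa$ equals $\kappa^2$ times the second derivative convolved with a probability density. By (11), the distance between the mixtures is therefore at most

$$
(\kappa^2/4)^n\|\varphi^{(2n)}\|_1\le(\kappa^2/4)^n\sqrt{(2n)!}\le(n\kappa^2/2)^n.
$$

The first inequality is Cauchy–Schwarz for the Hermite polynomial $\varphi^{(2n)}/\varphi$. Summing over the $mL$ changes proves (15).

**Step 3: removing one level.** For $0\le j\le k$, define *game $j$* as follows. The algorithm adaptively names level-$j$ roots of the tree and reads their bits, at unit cost each. It observes nothing else.

A tree-model algorithm with $N$ calls gives an algorithm for game $0$ with cost at most $N/L$. This is because revealing the bit of a level-0 root takes at least $L$ calls in its subtree.

We now convert an algorithm for game $j-1$ into one for game $j$. For each value of $B$, the output law will be unchanged, and the expected cost will be multiplied by at most $2/m$.

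Suppose the old algorithm asks for an unread exit of some level-$j$ stage. Let $p_b$ be the conditional probability of answer $1$, given the earlier answers from that stage, if the stage's bit is $b$. Draw a fresh uniform $U\in[0,1]$ and answer $\mathbf 1\{U<p_b\}$. Doing so requires reading $b$ only when $U$ lies between $p_0$ and $p_1$. Given their bits, the level-$j$ stages are independent of each other and of the levels above. The simulation is therefore exact.

Fix one stage, and let $R$ be the number of its exits that are requested. Condition on all level-$j$ bits and on all randomness of the new algorithm except this stage's uniforms. The requests to this stage now follow a deterministic adaptive strategy, and the event $\{R\ge1\}$ is determined.

For $i\le m$, let $\pi_b$ be the law, under bit $b$, of the history before the $i$-th request. Let $\pi_b\otimes p_{b'}$ extend this history by an answer drawn using $p_{b'}$. If the strategy has stopped, set $p_0=p_1=0$. By the triangle inequality and (15),

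$$
\mathbb E_{\pi_b}|p_0-p_1|=\mathsf{TV}(\pi_b\otimes p_0,\pi_b\otimes p_1)\le\mathsf{TV}(\pi_0\otimes p_0,\pi_1\otimes p_1)+\mathsf{TV}(\pi_0,\pi_1)\le2\zeta .
$$

So $b$ is read during the first $m$ requests with conditional probability at most $2m\zeta$, which is at most $1/m$ by (5). Removing the conditioning,

$$
\mathbb P(b\text{ is read})\le\frac{\mathbb P(R\ge1)}m+\mathbb P(R>m)\le\frac2m\,\mathbb ER .
$$

Summing over the stages proves the claim about expected cost.

**Step 4: finishing up.** After $k$ conversions, we have an algorithm for game $k$ with expected cost at most $(N/L)(2/m)^k$. The only bit it can read is $B$, and its runs under the two hypotheses agree until it does so. This proves (14). ∎

### B.4 Choosing the parameters

**Case 1: $k=0$ or $\sigma H^2\le\ell^2$.** It suffices to prove the bound $cH^3/\varepsilon^2$, for which we use the classical two-state instance (Azar et al., 2013; Shi et al., 2023). The state $s_0$ has reward $1$. With probability $p$ it moves to an absorbing state of reward $0$, and otherwise it stays. Take $p\in\{1/H,\ 1/H+300\varepsilon/H^2\}$. Then

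$$
V^\sigma(s_0)=\frac1{1-\gamma+\gamma\bar p},\qquad \bar p=p+\sqrt{\sigma p(1-p)}\le\frac{3.5}H .
$$

Since $d\bar p/dp\ge1$ on this range, the two values differ by at least $300\gamma\varepsilon/4.5^2\ge12\varepsilon$. Each call contributes KL divergence at most $2H(300\varepsilon/H^2)^2$. The chain rule and Pinsker's inequality give the bound.

**Case 2: $k\ge1$ and $\sigma H^2>\ell^2$.** Let $k'\ge k$ be the largest integer satisfying the hypothesis on $\varepsilon$. Then $k'\le\log(H/\varepsilon)$, and $\theta=(300\varepsilon/H)^{1/k'}$ satisfies

$$
\sigma H/\ell^3\le\theta\le\sqrt{\sigma H/\ell^3}.
$$

Use $k'$ stages, with

$$
n=\lceil5\log_2H\rceil,\qquad L=\lfloor H/4\rfloor,\qquad m=\Big\lfloor\frac{\sigma L^2}{(47n\theta)^2}\Big\rfloor,\qquad h=\frac1{\sqrt{2nm}} .
$$

For $H\ge H_0$ we have $470n\le\ell$ and $L\ge\max\{H/5,256n^2\}$. Together with $\sigma\le1/H$, this gives the first condition in (5).

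The upper bound on $\theta$ gives $m\ge4nL$, which is the second condition. The lower bound on $\theta$ gives $m\le\ell^6/\sigma\le\ell^4H^2\le H^3$. Hence $2m^3L\le H^{10}\le4^n$, which is the third.

Finally,

$$
\frac{\sqrt\sigma Lh}{33\sqrt n}\ge\frac{\sqrt\sigma L}{47n\sqrt m}\ge\theta,\qquad \frac m2\ge\frac{\sigma H^2}{\ell^2\theta^2}.
$$

The first inequality verifies the condition on $\varepsilon$ in (6). The second yields

$$
\frac L8\Big(\frac m2\Big)^{k'}\ge\frac H{40}\Big(\frac H{300\varepsilon}\Big)^2\Big(\frac{\sigma H^2}{\ell^2}\Big)^{k'}\ge\underline N
$$

for small enough $c$. For large enough $H_0$, also $\underline N\ge1$. Applying (6) with $N=\lfloor\underline N\rfloor$ proves Theorem 2. ∎

## Appendix C. Proof of Corollary 1

**(a)** For $\beta<2$, take $k=\lfloor2\alpha/(\beta-1)\rfloor$. Then $\varepsilon/H$ lies between $(\sigma H)^{(k+1)/2}$ and $(\sigma H)^{k/2}$, and is separated from each by a positive power of $H$. Both theorems apply for large $H$. For $\beta\ge2$, use Theorem 2 with $k=0$ and Theorem 1 with $k=\lceil2\alpha\rceil$.

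**(b)** Take the smallest admissible $k$ in Theorem 1. In Theorem 2, take either $k=0$ or the largest admissible $k$. Both limits then lie between

$$
2+\frac{2\big(\log(\sigma H^2/\ell^2)\big)_+}{\log(\ell^3/(\sigma H))}\qquad\text{and}\qquad 2+\frac{2\log\big(\bar\sigma H^2(C\log H)^{14}\big)}{\log(1/(2\bar\sigma H))}.
$$

Substituting $\sigma=H^{-\beta}$ gives the claim.

**(c)** Theorem 1 with $k=O(\log(H/\varepsilon))$ gives the upper bound. For the lower bound, take

$$
n=5,\qquad L=\lfloor H/4\rfloor,\qquad h^2=\frac1{200L},\qquad m=\lfloor\sqrt L\rfloor.
$$

These satisfy (5), and $\sqrt\sigma Lh/(33\sqrt n)\ge1/5000$. Apply (6) with

$$
k=\Big\lfloor\log_{5000}\frac H{16\varepsilon}\Big\rfloor,\qquad N=\Big\lfloor\frac L8\Big(\frac m2\Big)^k\Big\rfloor=(H/\varepsilon)^{\Theta(\log H)}.
$$

For the last assertion, set $\varepsilon=1$ and $S=\lceil kH^3N^2\rceil$. Then $N_S^\star\ge S^{1/2-o(1)}$, while every polynomial in $H$ is $S^{o(1)}$. ∎

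## Appendix D. Proof of the lower bound for large radii: Theorem 3

**Construction.** Put $\sigma'=\min\{\sigma,1\}$ and $d=\lfloor\log_2S\rfloor-1$. Take a complete binary tree of depth $d$ rooted at $s_0$, with reward $1$ at every node, and an absorbing state $z$ of reward $0$. There are at most $S$ states and at least $S/4$ leaves. An internal node moves to each child with probability $\sigma'/2$ and otherwise stays.

Under the null, all leaves are absorbing, so $V^\sigma(s_0)=H$. Under the alternative, one uniformly chosen leaf moves to $z$ with probability $p$ and otherwise stays, where

$$
\bar p=96\varepsilon/H^2\le1/H,\qquad p=\bar p^2/\sigma\le\bar p .
$$

**Value gap.** Redirecting the mass of one child to its sibling has divergence $\sigma'$. The adversary can therefore reach the special leaf at a time $T$ with $\mathbb ET=d/\sigma'\le H/2$. In particular, $\mathbb E\gamma^T\ge1/2$.

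At that leaf it can raise $p$ to $\bar p$, because $(\bar p-p)^2/(p(1-p))\le\bar p^2/p=\sigma$. Thus

$$
H-V^\sigma(s_0)\ge\frac12\cdot\frac{H\gamma\bar p}{1-\gamma+\gamma\bar p}\ge\frac{\bar pH^2}8=12\varepsilon .
$$

**Testing.** Couple the two experiments until a call at the special leaf returns $z$. The null run is independent of that leaf, so it calls the leaf at most $4N/S$ times in expectation. The two output laws are therefore within total variation $4Np/S$. Success with probability $3/4$ under both hypotheses requires

$$
N\ge\frac S{8p}=\frac{S\sigma H^4}{8\cdot96^2\,\varepsilon^2}.
$$

This proves the theorem. ∎
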